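# Retrieve or Relearn: Mistakes, Time and Memory in Lifelong Online Learning with an Indexed Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong online learner can store the linear classifier of each of its $T$ past tasks and compete with all of them on a new task. Its error then depends on $T$ only logarithmically, but every prediction takes time linear in $T$. We ask how much of this benefit survives in sublinear time.

Suppose that a stored classifier separates the new task with margin $1/R$. Learning from scratch costs $R^2/2$ expected mistakes in the worst case. We give a learner that spends time $T^{\rho_q}$ per round and storage $T^{\rho_u}$ per task, up to factors polynomial in the dimension $d$ and in $\log T$. With high probability over its index, it makes at most $\frac12(\sigma R+O(\log T))^2$ expected mistakes whenever
$$\sqrt{\rho_q}+\sigma\sqrt{\rho_u}>\sqrt{1-\sigma^2}.$$
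The knowledge base may be any fixed set of classifiers, and the new task may be adversarial and of unknown length. A hinge-loss version covers noisy tasks.

We prove that this curve is optimal among *indexed learners* when $\log T\ll R$ and $R^3\le d\le T^{o(1)}$. Such learners file each classifier in sorted lists by an arbitrary rule, which may use a short summary of the whole base, and read these lists adaptively.

## Introduction

An agent that has solved many tasks should learn the next one faster than an agent that has solved none. It should also remain usable as its experience grows. These two goals of lifelong learning conflict, because a larger knowledge base takes longer to consult.

The conflict is clearest in the *lifelong online learning* framework of Shui, Hedhli and Gagné (2018). Tasks arrive in sequence, so do the instances of each task, and no distribution is assumed at either level. Their algorithm AKLO stores one linear classifier per task and treats the stored classifiers as experts. After $T$ tasks, its knowledge-base predictor has regret $O(\sqrt{N\log T})$ over $N$ rounds, so it helps even on short tasks. However, each round costs $O(Td)$ operations. In their example of a recommendation system, every interaction with a new client evaluates the model of every former client.

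Subsampling does not solve this problem, since only one stored classifier may be useful. Near neighbour search does not solve it directly either. The learner starts with no query vector and must build one from its own mistakes. The knowledge base may also contain large clusters that resemble the query and hide the useful classifier.

Our contributions are as follows.

- We give a learner with sublinear time per round. It satisfies a Perceptron-type bound in which the norm of every stored classifier is discounted by a factor $\sigma<1$. Other classifiers keep almost their usual bound, which limits negative transfer (Theorem 1).
- We prove a matching, unconditional lower bound for indexed learners, a class that contains AKLO and our learner (Theorem 2).
- We thus obtain the exact leading constant of the optimal error of indexed learners, for $\log T\ll R$ and $R^3\le d\le T^{o(1)}$ (Corollary 1). With nearly linear memory, reducing the mistakes to a fraction $\alpha$ of those of an isolated learner takes $T^{1-\alpha+o(1)}$ reads per round.

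We first discuss related work, then present the problem, the algorithm and its analysis. Complete proofs of both theorems are in the supplementary material.

## Related works

**Lifelong and multitask online learning.** Ruvolo and Eaton (2013) and Alquier, Mai and Pontil (2017) transfer knowledge through a shared representation. Herbster, Pasteris and Tse (2020) compete with a few recurring kernel predictors, in time cubic in the number of trials. Assos, Brahmbhatt and Hazan (2026) give evidence that exploiting unknown recurring comparators is computationally hard. Lou (2026) studies the statistical gain from a library of warm starts. Our question is complementary: the classifiers are already known, and the difficulty is that there are many of them.

**Experts with limited resources.** Prediction has been studied with few expert evaluations (Seldin et al. 2014), little memory (Peng and Zhang 2023), and an optimization oracle (Hazan and Koren 2016). In these works, polynomial savings in the number $T$ of experts require a horizon polynomial in $T$. Our results apply to tasks of length $T^{o(1)}$. Jun et al. (2017) and Yang et al. (2022) use hashing to choose among many arms in stochastic bandits. We know of no earlier trade-off between mistakes, time and memory for competing with stored classifiers.

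**Near neighbour search.** Our curve is that of Andoni, Laarhoven, Razenshteyn and Waingarten (2017) for approximation factor $(1-\sigma)^{-1/2}$. They prove it optimal for "list-of-points" data structures, using hypercontractivity. We use Gaussian filters and product codes, as in that paper, Becker et al. (2016) and Christiani (2017). Their structure returns *some* approximate neighbour of a *given* query. We show that the same curve governs the cost of competing with *every* stored vector on an adversarial stream.

Our lower bound extends their hypercontractive argument to adaptive reads and to a shared summary. For the summary we use the multi-instance method (see Chung et al. 2020).

The upper bound also borrows from the second-order Perceptron (Cesa-Bianchi, Conconi and Gentile 2005), the Prod update (Cesa-Bianchi, Mansour and Stoltz 2007), $\varepsilon$-nets (Haussler and Welzl 1987), and the be-the-leader argument (Kalai and Vempala 2005).

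## Problem setup

The knowledge base $K_T=(w^{(1)},\dots,w^{(T)})$ contains one nonzero vector of $\mathbb R^d$ for each completed task. The vectors may come from any single-task procedure. We assume only that they do not depend on the learner's random seed. Let $U$ be the family of the $2T$ unit vectors $\pm w^{(j)}/\|w^{(j)}\|$.

In round $t$ of task $T+1$, the learner receives $x_t$ with $\|x_t\|\le1$ and outputs a confidence $P_t\in[-1,1]$. It then receives $y_t\in\{-1,+1\}$. The cumulative error and the hinge loss of $w$ are
$$E=\tfrac12\sum_t(1-y_tP_t),\qquad L(w)=\sum_t\max\{0,1-y_t\langle w,x_t\rangle\}.$$
Thus $E$ is the expected number of mistakes when $+1$ is predicted with probability $(1+P_t)/2$. We write $\mathcal T$ for truncation to $[-1,1]$.

**Isolated learning.** Put $b_t=1-y_tP_t$, and predict $P_t=\mathcal T(2\langle g,x_t\rangle)$ with $g=\sum_{s<t}b_sy_sx_s$. Each round raises $\|g\|^2$ by at most $b_t$. At the end $\langle g,w\rangle\ge2E-2L(w)$, so
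$$E\le L(w)+\|w\|\sqrt{E/2}. \tag{1}$$
If $L(w)=0$ and $\|w\|\le R$, then $E\le R^2/2$. Orthonormal instances with random labels force $\lfloor R^2\rfloor/2$.

**Indexed learners.** An indexed learner has a random seed and operates as follows.

1. It may compute a *summary*, a bit string that depends arbitrarily on the seed and on $K_T$.
2. For each task $j$, it writes *records* of the form (key, real priority, content), at most one per key. They are an arbitrary measurable function of the seed, the summary, $j$ and $w^{(j)}$. Records with the same key form a list, sorted by decreasing priority and then by task number.
3. During task $T+1$, it sees the seed, the summary and the current task. Its only other access to $K_T$ is through adaptive *reads*. A read names a key and returns the next unread record of that list, or an end mark.

The learner has *storage* $S$ if, for every $K_T$, it writes at most $ST$ records in expectation. Its computation is unrestricted. AKLO has storage 1 and reads all $T$ records.

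## Proposed algorithm

Suppose that $L(w)=0$ and $\|w\|=R$. The vector $g$ above then has correlation at least $\sqrt{2E}/R$ with $w$, so the mistakes gradually form a query for $w$.

To keep other classifiers from hiding $w$, we divide the task into blocks. Before each block, the learner retrieves a *working set*. During the block, it keeps the weighted sum of its mistakes almost orthogonal to every retrieved vector, useful or not.

**Constants.** Let $\rho_q,\rho_u>0$ and $\sigma\in(0,1)$ satisfy
$$\sqrt{\rho_q}+\sigma\sqrt{\rho_u}>\bar\sigma:=\sqrt{1-\sigma^2}. \tag{2}$$
Scale $(\sqrt{\rho_q},\sqrt{\rho_u})$ down to $(a,a')$ with $a+\sigma a'=\bar\sigma$, and put $r_0=(a'+\sigma a)/\bar\sigma$. Then $a<1$, $a\bar\sigma+r_0\sigma=1$ and $a^2+r_0^2=1+a'^2$. We can therefore choose $r$ slightly above $r_0$, and then $\nu\in(0,r)$, so that
$$a\bar\sigma+r\sigma\ge1+3\nu,\qquad \kappa:=a^2+r^2+2\nu\le1+\rho_u,\qquad a^2+(2+4r)\nu<\rho_q. \tag{3}$$

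Given an accuracy $\varepsilon>0$, fix $\delta,\beta,1/J,\eta$ in this order, with $J$ an integer. Each is sufficiently small in terms of $\varepsilon$ and the preceding constants. In particular, $J\eta\le\delta\le\nu$ and $\eta\le1/10$. Fix an integer $B\ge\kappa/\min(\rho_q,\rho_u)$, and set
$$\tau=\sqrt{2\ln T},\quad \bar n=2T+2J,\quad \Gamma=\frac{12}{\eta^2}\ln\frac{2\bar n}{\eta},\quad m_i=\frac{4\Gamma^2}{\eta^2}(1+\beta)^{i-1}.$$
We embed $\mathbb R^d$ in $\mathbb R^D$, where $D=d+J+1$, by adding orthonormal coordinates $e_0,\dots,e_J$.

**Updating the knowledge base.** The seed specifies a sample and some tables.

- The *sample* consists of the vectors of $U$ belonging to $\Theta(DT^{a^2}\ln T)$ independent uniform task numbers. To make it readable, each classifier is stored under its task number.
- There are $\Theta(D\ln(DT))$ independent *tables*. A table has $B$ pools, each containing $\lceil T^{\kappa/B}\rceil$ independent $\mathcal N(0,I_D)$ vectors. Choosing one vector from each pool gives a *cell* $z=(z^1+\dots+z^B)/\sqrt B$.

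Cells serve as keys. A vector $u\in U$ is filed in every cell $z$ with $\langle z,u\rangle\ge\tau$, with priority $\langle z,u\rangle$.

**Retrieval from the knowledge base.** Given a query $q$, call $u$ *marked* if $\langle u,q\rangle>\delta$. In each table, Lookup$(q)$ visits the cells with $\langle z,q\rangle\ge(r-\nu)\tau$. It reads each list up to and including its first marked vector, or to its end. It leaves a table after $T^{\rho_q}$ reads. It returns all the vectors it has read.

**Algorithm 1: prediction at task $T+1$.** For $i=1,2,\dots$, until the task ends:

1. Let $V_i$ be the span of $e_0$ and the earlier vectors $f_l$ with $i-J<l<i$.
2. Take a $\delta$-net of the unit sphere of $V_i$, of size at most $(3/\delta)^J$. Round all coordinates toward zero to multiples of $\delta/(2D)$, and call the result $\mathcal Q_i$.
3. Let $W_i$ contain the sample, Lookup$(q)$ for all $q\in\mathcal Q_i$, the vectors $\bar g_l$ with $i-J<l<i$, and the negatives of all these.
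4. Predict with Algorithm 2 on $(W_i,m_i)$, and let $g_i$ be its output.
5. Put $\bar g_i=g_i/\sqrt{(1+5\eta)m_i}$ and $f_i=\bar g_i+\sqrt{1-\|\bar g_i\|^2}\;e_{1+(i\bmod J)}$.

If $T$ is below a suitable constant $T_0$, all of $U$ is included in $W_i$.

**Algorithm 2: one block, with input $(W,m)$.** Put $\theta=\Gamma/m$ and $\lambda=\eta\Gamma/(6\sqrt m)$. Start from $H=I_d$, $g=0$, $\Lambda=0$, and $\pi_u=1$ for $u\in W$. While $\Lambda\le m-2$ and the task continues:

1. Receive $x$. Output $P=\mathcal T(o)$, where
$$h=H^{-1}x,\qquad o=\Big\langle h,\;2g+\frac{\eta m\lambda}{\bar n}\sum_{u\in W}\pi_uu\Big\rangle .$$
2. Receive $y$. Put
$$b=1-yP,\qquad \gamma=b\,\frac{1-\theta y\langle x,g\rangle}{1+\theta b\langle x,h\rangle}.$$
3. Update $g\leftarrow g+\gamma yh$, $\;H\leftarrow H+\theta bxx^\top$, $\;\Lambda\leftarrow\Lambda+b$, and $\pi_u\leftarrow\pi_u(1+\lambda\gamma y\langle h,u\rangle)$.

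Return $g$.

**Computational complexity.** We count arithmetic operations, and $\tilde O$ hides constants and powers of $\ln(dT)$.

To list the cells whose inner product with a vector exceeds a threshold, sort each pool by inner product. Then search depth first, abandoning a prefix when its best completion fails. This costs $\tilde O(DT^{\kappa/B})$ per table, plus $O(1)$ per cell listed. Only nonempty lists are stored, in search trees.

Each cell is a standard Gaussian vector, so a classifier enters $O(T^{\kappa-1})$ cells per table in expectation. Filing it takes $\tilde O(dT^{\rho_u})$ records and $\tilde O(d^2T^{\rho_u})$ time in expectation.

A block needs $O(1)$ lookups, and a round of Algorithm 2 costs $O(d^2+d|W|)$. Every round therefore takes $\tilde O(dT^{\rho_q})$ reads and $\tilde O(d^2T^{\rho_q})$ time.

## Theoretical analysis

### Upper bound

The effect of the knowledge base is expressed by the *discounted norm*
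$$\|w\|_\sigma=\min_{c\in\mathbb R^U}\Big\{\sigma\sum_{u\in U}|c_u|+\Big\|w-\sum_{u\in U}c_uu\Big\|\Big\}.$$
It is at most $\|w\|$ for every $w$, and at most $\sigma\|w\|$ for a stored $w$.

**Theorem 1.** *Assume (2), and let $\varepsilon>0$. Algorithm 1 is an indexed learner with no summary, storage $\tilde O(dT^{\rho_u})$ and time $\tilde O(d^2T^{\rho_q})$ per round. There is a constant $C=C(\rho_q,\rho_u,\sigma,\varepsilon)$ with the following property. For all $d$, all $T\ge2$ and every fixed $K_T$, with probability at least $1-T^{-2}$ over the seed,*
$$E\le L(w)+\big((1+\varepsilon)\|w\|_\sigma+C\ln T\big)\sqrt{E/2} \tag{4}$$
*holds simultaneously for all sequences of examples, of all lengths, and all $w\in\mathbb R^d$. With $\|w\|$ in place of $\|w\|_\sigma$, it holds for every seed.*

This is (1) with a discounted norm. Writing $\Delta$ for the bracket in (4), it gives
$$E\le L(w)+\Delta\sqrt{L(w)/2}+\Delta^2/2.$$
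The discount also applies to weighted votes of stored classifiers, and to a stored classifier plus a correction. The learner needs neither the horizon nor the norm of the comparator. The new task may even be chosen with knowledge of the seed.

The proof uses only that there are at most $T$ stored classifiers. If the number of tasks is unknown, one can rebuild the index whenever it doubles, at a constant factor in amortized filing time.

### Lower bound

**Theorem 2.** *Let $\rho_q,\rho_u>0$ and $\sigma\in(0,1)$ satisfy $\sqrt{\rho_q}+\sigma\sqrt{\rho_u}<\sqrt{1-\sigma^2}$, and let $0\le\rho_s<1-\rho_q$. As $T\to\infty$, let $R\to\infty$ with $R=T^{o(1)}$, and let $d\ge R^3$. Consider any indexed learner with storage $T^{\rho_u}$, at most $T^{\rho_q}$ reads per round, and a summary of at most $T^{\rho_s}$ bits. There are a knowledge base of classifiers of norm $R$, and a fixed task on which one of them has zero hinge loss, such that*
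$$\mathbb E[E]\ge(1-o(1))\,\sigma^2R^2/2.$$

The summary can hold any shared model or learned hash function of $T^{o(1)}$ bits.

**Corollary 1.** *Fix $\rho_q\in(0,1)$, $\rho_u>0$ and $0\le\rho_s<1-\rho_q$. Suppose that $\ln T=o(R)$ and $R^3\le d\le T^{o(1)}$. Consider tasks on which a stored classifier of norm at most $R$ has zero hinge loss. Among indexed learners with the budgets of Theorem 2, the optimal worst-case expected error is*
$$(\sigma_*^2+o(1))\,\frac{R^2}{2},\qquad\text{where }\sigma_*\in(0,1)\text{ solves }\ \sqrt{\rho_q}+\sigma_*\sqrt{\rho_u}=\sqrt{1-\sigma_*^2}.$$

*Proof.* Apply Theorem 2 to each $\sigma<\sigma_*$. For $\sigma>\sigma_*$, condition (2) survives a small decrease of both exponents, which absorbs the factors $\tilde O(d^2)$. Now apply Theorem 1 with arbitrarily small $\varepsilon$. By its last sentence, the bad seeds contribute only $O(R^2/T^2)$. ∎

| Regime | Fraction $\sigma_*^2$ of the isolated error |
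|---|---|
| Nearly linear memory, $\rho_u\to0$ | $1-\rho_q$ |
| Fastest prediction, $\rho_q\to0$ | $1/(1+\rho_u)$ |
| Balanced, $\rho_q=\rho_u=\rho$ | $\big((1-\rho)/(1+\rho)\big)^2$ |

For example, time and storage $\sqrt T$ divide the number of mistakes by nine. On the other hand, $\sigma_*>0$ whenever $\rho_q<1$. In this regime, an indexed learner with polynomial storage can reach error $o(R^2)$ only by reading $T^{1-o(1)}$ records, as AKLO does.

## Conclusion

A knowledge base of linear classifiers can reduce the worst-case error on a recurring task by any constant factor while being consulted in polynomially sublinear time, provided that $R\gg\log T$. For indexed learners, in the regime of Corollary 1, we have determined the best factor for every polynomial budget.

The constants of our algorithm are large, and we make no experimental claim. The lower bound does not cover arbitrary data structures. For near neighbour search, function inversion can improve on list-based structures (McCauley 2024), and we leave open whether such methods help here.

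## References

- Alquier, P.; Mai, T. T.; and Pontil, M. 2017. Regret bounds for lifelong learning. *AISTATS*.
- Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- Assos, A.; Brahmbhatt, A.; and Hazan, E. 2026. Tracking a small set of experts in online convex optimization. arXiv:2610.20416.
- Becker, A.; Ducas, L.; Gama, N.; and Laarhoven, T. 2016. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*.
- Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2005. A second-order Perceptron algorithm. *SIAM J. Comput.*
- Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Christiani, T. 2017. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*.
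- Chung, K.-M.; Guo, S.; Liu, Q.; and Qian, L. 2020. Tight quantum time-space tradeoffs for function inversion. *FOCS*.
- Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.*
- Hazan, E., and Koren, T. 2016. The computational power of optimization in online learning. *STOC*.
- Herbster, M.; Pasteris, S.; and Tse, L. 2020. Online multitask learning with long-term memory. *NeurIPS*.
- Jun, K.-S.; Bhargava, A.; Nowak, R.; and Willett, R. 2017. Scalable generalized linear bandits: Online computation and hashing. *NIPS*.
- Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Lou, J. 2026. Gradient-free warm-start library recovery: An amortized-regret separation. arXiv:2606.21253.
- McCauley, S. 2024. Improved space-efficient approximate nearest neighbor search using function inversion. *ESA*.
- Nelson, E. 1973. The free Markoff field. *J. Funct. Anal.*
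- Peng, B., and Zhang, F. 2023. Online prediction in sub-linear space. *SODA*.
- Ruvolo, P., and Eaton, E. 2013. ELLA: An efficient lifelong learning algorithm. *ICML*.
- Seldin, Y.; Bartlett, P.; Crammer, K.; and Abbasi-Yadkori, Y. 2014. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.
- Shui, C.; Hedhli, I.; and Gagné, C. 2018. Accumulating knowledge for lifelong online learning. arXiv:1810.11479.
- Yang, S.; Ren, T.; Shakkottai, S.; Price, E.; Dhillon, I.; and Sanghavi, S. 2022. Linear bandit algorithms with sublinear time complexity. *ICML*.

## Supplementary material

In Sections A–D, the factors hidden in $O(\delta)$ and $O(J\eta)$ depend only on $\sigma,a,r$. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly in the dimension and the data.

### A. One block

**Lemma 1.** *Let $W=-W$ contain at most $\bar n$ vectors of norm at most 1, and let $m\ge m_1$. At every moment of Algorithm 2:*

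1. $\|g\|^2\le(1+5\eta)m$.
2. $|\langle g,u\rangle|\le\eta\sqrt m$ *for all $u\in W$.*
3. $\Lambda\le2L_{\rm block}(w)+|\langle g,w\rangle|+4\Gamma\sqrt m$ *for all $w$, where $L_{\rm block}$ is the hinge loss in the block so far.*

*Proof.* We have $0\le b\le2$, $\Lambda\le m$ and $\|h\|\le1$. Put $\omega=2\theta\sqrt m\le\eta$, and note that $\lambda\le\eta^2/12$.

*Part 1.* Let
$$\Psi=\|g\|^2+\frac{\eta m}{\bar n}\sum_{u\in W}\pi_u .$$
We show by induction that all $\pi_u$ are positive and that $\Psi\le\eta m+(1+4\omega)\Lambda$.

The hypothesis gives $\|g\|\le2\sqrt m$, so $\theta|\langle x,g\rangle|\le\omega$ and $0\le\gamma\le(1+\omega)b$. Hence $|\lambda\gamma\langle h,u\rangle|\le1/2$, and the weights stay positive.

The change in $\Psi$ is $\gamma(yo+\gamma\|h\|^2)$. It is zero if $b=0$. If $b>0$, then $yo\le yP=1-b$, so the change is at most
$$\gamma(1+\omega b)\le(1+\omega)(1+2\omega)b\le(1+4\omega)b.$$
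This completes the induction. It also shows that $\pi_u\le2\bar n/\eta$.

*Part 2.* Let $H'$ be the updated matrix. The Sherman–Morrison formula gives
$$H^{-1}-H'^{-1}=\frac{\theta b\,hh^\top}{1+\theta b\langle x,h\rangle}.$$
Since $(1+\omega)^2b\le3$,
$$\gamma^2\langle h,u\rangle^2\le\frac3\theta\,u^\top(H^{-1}-H'^{-1})u .$$
The right side telescopes to at most $3/\theta$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
$$\lambda\langle g,u\rangle-3\lambda^2/\theta\le\ln\pi_u\le\eta^2\Gamma/12.$$
Substituting $\lambda$ and $\theta$ gives $\langle g,u\rangle\le\eta\sqrt m$. The same holds for $-u$.

*Part 3.* The update gives $H'g'=Hg+byx$, so $Hg=\sum_tb_ty_tx_t$. Equivalently,
$$g=\sum_tb_t\big(1-\theta y_t\langle x_t,g\rangle\big)y_tx_t .$$
Each bracket lies in $[1-\omega,1+\omega]$. Therefore
$$\langle g,w\rangle\ge(1-\omega)\Lambda-2(1+\omega)L_{\rm block}(w).$$
Divide by $1+\omega$, and use $\frac{1-\omega}{1+\omega}\ge1-2\omega$ and $2\omega\Lambda\le4\Gamma\sqrt m$. ∎

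In particular, the $f_i$ are well-defined unit vectors orthogonal to $e_0$, and
$$|\langle f_i,u\rangle|\le\eta\quad(u\in W_i),\qquad|\langle f_i,f_l\rangle|\le\eta\quad(0<i-l<J). \tag{5}$$
This includes the last block, even if it is unfinished.

### B. The index

For $f\in\mathbb R^D$, let $X(f)=\{u\in U:|\langle u,f\rangle|>\eta\}$. Let $\mathcal F$ be the family of unions of at most $2J$ such sets. The set $X(f)$ is determined by the position of $f$ relative to $2T$ hyperplanes, so $\ln|\mathcal F|=O(D\ln T)$.

All queries belong to the grid $\mathcal G$ of points of the unit ball whose coordinates are multiples of $\delta/(2D)$. We have $\ln|\mathcal G|=O(D\ln D)$.

For $Y\subseteq U$, the *$Y$-leader* at $z$ is the $u\in Y$ with the largest *score* $\langle z,u\rangle$, with ties broken as in the lists. Let $Z(q,X,Y)$ be the set of $z\in\mathbb R^D$ such that $\langle z,q\rangle\ge(r-\nu)\tau$ and the $Y$-leader at $z$ lies in $X$ and has score at least $\tau$.

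**Lemma 2.** *Fix $K_T$, with $T\ge T_0$. With probability at least $1-T^{-2}$, both of the following hold.*

1. *Every $Y\in\mathcal F$ disjoint from the sample has $|Y|\le T^{1-a^2}$.*
2. *Let $q\in\mathcal G$ and $X,Y\in\mathcal F$, where $Y$ contains all vectors marked for $q$. Suppose that $Z(q,X,Y)$ has probability at least $1/(4J)$ under $\mathcal N(\tau\mu,I)$ for some $\mu$ with $\|\mu\|^2\le\kappa-\nu$. Then Lookup$(q)$ returns an element of $X$.*

*Proof.* Each sampled task hits a fixed set of size greater than $T^{1-a^2}$ with probability at least $T^{-a^2}/2$. A union bound over $\mathcal F$ gives part 1.

For part 2, fix such a triple $(q,X,Y)$ and a suitable $\mu$. Consider one table.

*The table is likely enough to have a cell in $Z$.* Let $\varphi$ be the density of $\mathcal N(\tau\mu/\sqrt B,I)$ relative to $\mathcal N(0,I)$. Under the former law, $\ln\varphi$ has mean at most $(\kappa-\nu)\ln T/B$ and variance $O(\ln T)$. Thus $\varphi\le M:=T^{(\kappa-\nu/2)/B}$ with probability $1-o(1)$.

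For the analysis, accept each pool vector with probability $\varphi\mathbf 1\{\varphi\le M\}/M$. The overall acceptance probability is $(1-o(1))/M$, so every pool has an accepted vector with probability $1-o(1)$. The first one is within $o(1)$ of $\mathcal N(\tau\mu/\sqrt B,I)$ in total variation. The cell formed by these $B$ vectors is then within $o(1)$ of $\mathcal N(\tau\mu,I)$. Hence the table has a cell in $Z$ with probability at least $1/(4J)-o(1)$.

*The limit on reads is rarely reached.* Put $r'=r-\nu$. A cell passes the query threshold with probability at most $T^{-r'^2}$.

If it passes and also contains an unmarked $u$, then $\langle z,r'q+u\rangle\ge(r'^2+1)\tau$. Since $\|r'q+u\|^2\le r'^2+1+2r\delta$, this has probability at most $T^{-r'^2-1+2r\delta}$.

Each visited cell needs one read besides its unmarked entries. The expected number of reads needed is therefore
$$O(T^{\kappa-r'^2+2r\delta})=O(T^{a^2+(2+4r)\nu}).$$
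By (3) and Markov's inequality, the limit is reached with probability $o(1)$.

*Conclusion.* Suppose that the table has a cell in $Z$ and the limit is not reached. In that cell, all entries before the $Y$-leader lie outside $Y$, so they are unmarked. The leader is therefore read, and it belongs to $X$.

Each table thus succeeds with probability at least $1/(8J)$. With $\Theta(D\ln(DT))$ independent tables, a union bound over $\mathcal G\times\mathcal F^2$ finishes the proof. ∎

### C. Mistakes cannot accumulate along a stored direction

The next lemma is the main step. It applies to every stored vector, including those that are never retrieved.

**Lemma 3.** *Suppose that $T<T_0$ or that the conclusions of Lemma 2 hold. Consider any run with $n\ge J$ blocks and any $u\in U$, and put $c_i=\langle u,f_i\rangle$. Then*
$$\sum_{n-J<i\le n,\ |c_i|\le\delta}c_i^2<\sigma^2 .$$

*Proof.* If $T<T_0$, then (5) bounds the sum by $J\eta^2<\sigma^2$. Let $T\ge T_0$, fix the seed and the run, and suppose that the claim fails.

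Choose a subset of the indices in the sum for which $s^2:=\sum c_i^2$ lies in $[\sigma^2,\sigma^2+\delta^2]$. Put $c_i'=c_i$ on this subset and $c_i'=0$ elsewhere.

*Step 1: a path of Gaussian means.* For $n-J\le i\le n$, define
$$q_i=\frac1s\Big(\sum_{l\le i}c_l'f_l+\Big(\sum_{l>i}c_l'^2\Big)^{1/2}e_0\Big),\qquad v=\frac{u-sq_n}{\sqrt{1-s^2}},\qquad\mu_i=av+rq_i .$$
Then $q_{n-J}=e_0$, $\langle u,q_n\rangle=s$ and $\langle u,v\rangle=\sqrt{1-s^2}$. By (5),
$$\|q_i\|^2=1+O(J\eta),\qquad\|v\|^2=1+O(J\eta),\qquad\langle v,q_i\rangle=O(J\eta).$$
Hence $\|\mu_i\|^2\le a^2+r^2+\nu=\kappa-\nu$.

*Step 2: the competitors of $u$.* Let $Y$ be the union of the sets $X(f_l)$ over the blocks with $n-2J<l\le n$. It has three properties.

- It is disjoint from the sample, by (5). Thus $|Y|\le T^{1-a^2}$.
- It contains $u$, since $s^2>J\eta^2$.
- It contains every vector marked for a query $q\in\mathcal Q_i$ with $n-J<i\le n$. Indeed, $q$ is within $\delta/2$ of a unit vector of $V_i$, whose coefficients on the $f_l$ have squared norm at most 2. So every $u'\in U\setminus Y$ has $\langle u',q\rangle\le\sqrt{2J}\,\eta+\delta/2\le\delta$.

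Draw one auxiliary vector $\xi\sim\mathcal N(0,I_D)$. All probabilities below refer to $\xi$ alone. Set
$$z_i=\xi+\tau\mu_i,\qquad\Phi_i=\max\Big\{\tau,\ \max_{u'\in Y}\langle z_i,u'\rangle\Big\}.$$

*Step 3: the potential starts low.* Let $\hat v=v/\|v\|$. Write each $u'\in Y$ as $\cos\phi\,\hat v+\sin\phi\,u''$, where $u''$ is a unit vector orthogonal to $\hat v$.

With probability $1-o(1)$, we have $|\langle\xi,\hat v\rangle|=o(\tau)$. By the bound on $|Y|$, we also have $|\langle\xi,u''\rangle|\le(\sqrt{1-a^2}+o(1))\tau$ for all these $u''$. Since $u'\perp e_0$, the Cauchy–Schwarz inequality gives
$$\langle z_{n-J},u'\rangle\le\tau\sqrt{a^2\|v\|^2+1-a^2+o(1)}.$$
Thus $\Phi_{n-J}\le(1+O(J\eta)+o(1))\tau$.

*Step 4: the potential hardly grows.* Fix $i$ with $n-J<i\le n$. The vector $q_i-c_i'f_i/s$ lies in $V_i$, and $|c_i'|\le\delta$. So some $q\in\mathcal Q_i$ is within $O(\delta)$ of $q_i$. This query was made before block $i$ began.

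We have $\langle\mu_i,q\rangle\ge r-\nu/2$. Hence $\langle z_i,q\rangle\ge(r-\nu)\tau$ with probability $1-o(1)$.

By (5), Lookup$(q)$ contains no element of $X(f_i)$. Part 2 of Lemma 2 therefore implies
$$\Pr[z_i\in Z(q,X(f_i),Y)]<1/(4J).$$

Take a union bound over $i$. With probability at least $3/4-o(1)$, for every $i$, the $Y$-leader at $z_i$ either has score below $\tau$ or lies outside $X(f_i)$.

In the first case, $\Phi_i=\tau\le\Phi_{i-1}$. For the second case, note that $z_i-z_{i-1}$ equals $\tau rc_i'f_i/s$ plus a multiple of $e_0$. The score of this leader has therefore changed by at most $r\eta\tau$ since $z_{i-1}$. In both cases, $\Phi_i\le\Phi_{i-1}+r\eta\tau$.

Together with Step 3, this gives $\Phi_n\le(1+\nu)\tau$ with probability at least $3/4-o(1)$.

*Step 5: the potential ends high.* Since $u\in Y$, (3) gives
$$\Phi_n\ge\langle\xi,u\rangle+\tau\big(a\sqrt{1-s^2}+rs\big)\ge(1+2\nu)\tau$$
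with probability $1-o(1)$. This contradicts Step 4 when $T_0$ is large enough. ∎

### D. Proof of Theorem 1

The resource bounds were established above. Let $n$ be the number of blocks started, and put $\bar m=\sum_{i\le n}m_i$. The values of $\Lambda$ in the blocks sum to $2E$.

If $n<J$, then $2E\le\bar m=O(\ln^2T)$, and (4) holds for large $C$. Assume that $n\ge J$.

The $m_i$ grow geometrically and $J$ is large in terms of $\beta$. Also, each block before the last has $\Lambda>m_i-2$. Hence
$$m_n\le2\beta\bar m,\qquad\sum_{i\le n-J}\sqrt{m_i}\le\sqrt{m_n},\qquad2E\ge(1-\eta)(1-2\beta)\bar m. \tag{6}$$

Consider the seminorm on $\mathbb R^d$ given by
$$F(w)=\sum_i|\langle g_i,w\rangle|=\sqrt{1+5\eta}\,\sum_i\sqrt{m_i}\,|\langle f_i,w\rangle|.$$
Let $u\in\mathbb R^d$ be a unit vector, and put $c_i=\langle u,f_i\rangle$. By (5), $\sum_{i>n-J}c_i^2\le1+J\eta\le2$. By (6) and Cauchy–Schwarz,
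$$\sum_i\sqrt{m_i}\,|c_i|\le\big(\sqrt{2\beta}+\sqrt{1+J\eta}\big)\sqrt{\bar m}.$$
So $F(u)\le(1+\varepsilon)\sqrt{2E}$, for every seed.

Now let $u\in U$, and let the seed be as in Lemma 3. Among the last $J$ blocks, those with $|c_i|>\delta$ have $\sum|c_i|\le2/\delta$. Lemma 3 controls the others. Thus
$$\sum_i\sqrt{m_i}\,|c_i|\le\big(\sqrt{2\beta}\,(1+2/\delta)+\sigma\big)\sqrt{\bar m}.$$
Since $\beta$ was chosen after $\delta$, this gives $F(u)\le(1+\varepsilon)\sigma\sqrt{2E}$.

The triangle inequality now gives $F(w)\le(1+\varepsilon)\|w\|_\sigma\sqrt{2E}$ for all $w$. Summing part 3 of Lemma 1 over the blocks, we obtain
$$2E\le2L(w)+F(w)+4\Gamma(J+1)\sqrt{\bar m}.$$
Since $\Gamma=O(\ln T)$ and $\bar m=O(E)$, this is (4). Using only the first bound on $F$ gives the statement for every seed. ∎

### E. Proof of Theorem 2

Auxiliary notation in this section is local. Choose $\sigma'\in(\sigma,1)$ that still satisfies the strict inequality of the theorem. Put
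$$N=\lfloor\sigma^2R^2\rfloor,\qquad Q=NT^{\rho_q},\qquad S=T^{\rho_u}\ln^3T,\qquad\epsilon_T=1/\ln T.$$
A task of length $N$ involves at most $Q=T^{\rho_q+o(1)}$ reads.

**The random task.** Represent the knowledge base by vectors $v_1,\dots,v_T$, with $w^{(j)}=Rv_j/\|v_j\|$. Given the base, draw a task as follows.

1. Choose a uniform target $I\in\{1,\dots,T\}$. Put $q=\sigma'v_I+\sqrt{1-\sigma'^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector.
2. Draw a uniform orthonormal system $z_1,\dots,z_N$, subject to $N^{-1/2}\sum_tz_t=q/\|q\|$.
3. Draw independent uniform labels $y_t$, and put $x_t=y_tz_t$.

Suppose that the $v_j$ are independent standard Gaussian vectors. Then $v_I=\sigma'q+\sqrt{1-\sigma'^2}\,\zeta'$, where $\zeta'$ is standard Gaussian and independent of $q$ and the task. With probability $1-o(1)$, both $\|q\|$ and $\|v_I\|$ are $(1+o(1))\sqrt d$, and $\max_t|\langle\zeta',z_t\rangle|=O(\sqrt{\ln R})$. Since $\langle q,z_t\rangle=\|q\|/\sqrt N$, we then have, for all $t$,
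$$y_t\langle w^{(I)},x_t\rangle\ge(1-o(1))\,\sigma'/\sigma-O\big(R\sqrt{\ln R/d}\big)\ge1 .$$

Define the *gain* $G=1-2E/N\in[-1,1]$. It suffices to show that $\mathbb E\,G\le o(1)$ for a Gaussian base. Indeed, outcomes with $L(w^{(I)})>0$ contribute only $o(N)$ to the expected error. Averaging then gives a fixed base and task as required.

**A fixed summary.** Fixing the seed and a value of the summary gives a deterministic learner. We run it on all bases, stopping its reads at the allowed limit.

Call a pair $(j,v)$ *light* if it writes at most $S$ records. Call the learner light if a uniform $j$ and a standard Gaussian $v$ form a light pair with probability at least $1-\epsilon_T$.

Call a law of the base *typical* if the $v_j$ are independent and all but $2\epsilon_TT$ indices are *free*. Here $j$ is free if $v_j$ is a standard Gaussian vector conditioned on a set $C_j$ of probability at least $1-\epsilon_T$.

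**Lemma 4.** *For a light deterministic learner and a typical law, $\mathbb E\,G=o(1)$, uniformly in both.*

*Proof.* Draw the base from the given law. Independently, draw a uniform $I$ and a pair $(v,q)$ of standard Gaussian vectors with correlation $\sigma'$. Build the task from $q$ by steps 2 and 3.

The *null run* uses this base and task. The system $(z_t)$ is uniform, so the labels are independent of the instances and the base. The expected gain is therefore zero.

The *planted run* replaces $v_I$ by $v$. The law of its base and task is within $3\epsilon_T$ of the desired law in total variation. We show that the two runs coincide with probability $1-o(1)$.

Call $(j,v')$ *regular* if it is light, $j$ is free and $v'\in C_j$. The pair $(I,v)$ is regular with probability $1-o(1)$. The null run is independent of $I$, so it reads a record of task $I$ with probability at most $Q/T=o(1)$.

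*Prefixes of the lists.* The *mass* of a set $A$ of regular pairs is the expected number of $j$ with $(j,v_j)\in A$. We have $\Pr[(I,v)\in A]\le\mathrm{mass}(A)/T$.

For a key $k$, order the regular pairs that write under $k$ as in the list. Tied pairs share a task number, so each tie has mass at most 1. Consider the $O(\ln T)$ *levels* $h=2^i\ln^2T$ with $i\ge0$ and $h\le4Q$. Let $A_{k,h}$ be an initial segment, closed under ties, with mass in $[h,h+1]$. If the total mass under $k$ is less than $h$, let $A_{k,h}$ contain all these pairs.

The total mass, summed over keys, is at most $TS$. By a Chernoff bound and a union bound, with probability $1-o(1)$, every $A_{k,h}$ of mass at least $h$ contains more than $h/2$ pairs of the null base.

If the null run reads key $k$ exactly $r_k\ge1$ times, give $k$ the smallest level $h\ge2r_k$. Let $B_{k,h}$ be the event that $k$ gets level $h$. At most $4Q\ln^2T/h$ keys get level $h$.

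Outside the exceptional events above, the runs coincide unless $B_{k,h}$ occurs and $(I,v)\in A_{k,h}$ for some $k,h$. Otherwise, in each list that is read, the new record is absent or comes after all the records returned.

*Hypercontractivity.* We use the two-function form of the theorem of Nelson (1973). If $p,p'>1$ and $(p-1)(p'-1)=\sigma'^2$, then
$$\mathbb E[\phi(v)\psi(q)]\le\|\phi\|_p\|\psi\|_{p'}.$$
Take $s=\sigma'\sqrt{\rho_q/\rho_u}$, $p=1+\sigma'^2/s$ and $p'=1+s$. Then $1/p+1/p'\ge1$.

Fix $h$, and put $\alpha_k=\Pr[(I,v)\in A_{k,h}]$ and $\beta_k=\Pr[B_{k,h}]$. These satisfy
$$\alpha_k\le2h/T,\qquad\sum_k\alpha_k\le S,\qquad\sum_k\beta_k\le4Q\ln^2T/h.$$

Let $\phi(v)=\Pr[(I,v)\in A_{k,h}\mid v]$ and $\psi(q)=\Pr[B_{k,h}\mid q]$. Given $q$, the pair $(I,v)$ is independent of the null run, so the joint event has probability $\mathbb E[\phi(v)\psi(q)]$. Both functions take values in $[0,1]$, so this is at most $\alpha_k^{1/p}\beta_k^{1/p'}$. By Hölder's inequality,
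$$\sum_k\alpha_k^{1/p}\beta_k^{1/p'}\le\Big(\frac{2h}T\Big)^{\frac1p+\frac1{p'}-1}S^{\,1-\frac1{p'}}\Big(\frac{4Q\ln^2T}h\Big)^{\frac1{p'}}.$$
The power of $h$ is negative. The right side is therefore at most $T^{\chi+o(1)}$, where
$$p'\chi=\rho_q+s\rho_u-\frac{s(1-\sigma'^2)}{s+\sigma'^2}=\frac{s}{s+\sigma'^2}\Big[\big(\sqrt{\rho_q}+\sigma'\sqrt{\rho_u}\big)^2-(1-\sigma'^2)\Big]<0.$$
Summing over the levels proves the lemma. ∎

**Removing the summary.** Let the base be Gaussian, and fix $\epsilon\in(0,1)$ and a light deterministic learner. Write $\bar G$ for its expected gain given the base.

Given the base, draw $n=\lceil T^{\rho_s}\ln T\rceil$ independent tasks, and run the learner afresh on each. The gains satisfy
$$\mathbb E(1+\bar G)^n=\mathbb E\prod_{i\le n}(1+G_i).$$

After any number of these runs, define the *history* to consist of:

- the randomness used to draw their tasks;
- the sequence of task numbers and end marks returned by reads;
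- the vectors $v_j$ of all targets and all returned tasks.

It reveals at most $n(Q+1)\le T^{1-\Omega(1)}$ vectors. For each other index $j$, it says only that no record of $j$ lies in a part of a list that was read. This is a condition $v_j\in C_j$ on $v_j$ alone. The conditional law of the base is therefore a product law.

If this law is not typical, more than $\epsilon_TT$ of the sets $C_j$ have probability below $1-\epsilon_T$. Then $\prod_j\Pr(C_j)\le e^{-\epsilon_T^2T}$.

Sum over the at most $(T+2)^{nQ}$ sequences of returned task numbers, and integrate over the other revealed variables. The probability of an atypical history after a given run is at most
$$(T+2)^{nQ}e^{-\epsilon_T^2T}\le4^{-n}$$
for large $T$. Applying Lemma 4 successively along typical histories gives
$$\mathbb E(1+\bar G)^n\le(1+o(1))^n+n2^n4^{-n}.$$
By Markov's inequality, $\Pr[\bar G\ge\epsilon]=o(2^{-T^{\rho_s}})$. A union bound shows that, with probability $1-o(1)$, every summary value that gives a light learner has $\bar G<\epsilon$.

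It remains to treat summary values whose learner is not light. For such a value, more than $\epsilon_TT/2$ of the pairs $(j,v_j)$ are not light, except with probability $e^{-\epsilon_TT/8}$. With probability $1-o(1)$, this holds for all such values at once. Each of them then writes more than $\frac12T^{1+\rho_u}\ln^2T$ records. By the storage bound and Markov's inequality, the true summary does so with probability $o(1)$.

Hence $\mathbb E\,G\le\epsilon+o(1)$ for the original learner. Since $\epsilon$ was arbitrary, Theorem 2 follows. ∎
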